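# Sharp Limits on the Age-of-Information Gains of Fixed Task Partitioning and Pipelining in FCFS Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A computation-intensive status update can be processed on the device, at an edge server, or partly on each. Under zero-wait message generation, partial computing can have a far smaller average age-of-information (AoI) than the other two schemes. However, the local processor then does two jobs: it computes, and it paces the source. This paper asks how much of the advantage remains when the source may choose its generation times. We consider the sequential linear partition model with lossless, non-preemptive, first-come-first-served (FCFS) stages. Service times are independent, identically distributed at each stage, and have finite variance. We prove that a fixed partition, under any generation policy, improves on the better of local and remote computing by a factor of at most $\sqrt2$. The constant is best possible, and the unpartitioned scheme needs only one message in flight. If the partition may change from message to message while the message order is preserved, the factor is at most $3/2$. The main tool is an explicit lower bound on the average AoI of $n$ FCFS stages in tandem. It also shows that the squared optimal AoI of the tandem is at least the sum of the squared optimal AoIs of its stages, and that the worst-case loss from keeping only one message in flight is exactly the factor $3n/(2n+1)$.

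## I. Introduction

Monitoring and control applications act on the latest status they have received. The age-of-information (AoI) measures the time since that status was generated [1]. When the source can generate messages at will, the simplest rule is the zero-wait policy, which submits a message whenever the server becomes free. Yates [2] and Sun *et al.* [3] showed that waiting can be better. For one server with independent and identically distributed (iid) service times, a threshold policy is optimal [3].

Many messages must be processed before they reveal a status. Mobile edge computing (MEC) allows this work to be moved to a nearby server, either as a whole (binary offloading) or in part (partial offloading) [4]. Kuang, Gong, Chen and Ma [5] compared local, remote and partial computing under the zero-wait policy and the linear partition model of [6]. They evaluated the average AoI for exponential transmission times and exponential or deterministic computing times. In their numerical results, a tuned partition is sometimes much better than both alternatives. Tang *et al.* [7] chose the offloading ratio of a multi-user system by minimizing the peak AoI. Dong *et al.* [8] considered Poisson arrivals and subtasks executed in parallel, and reported reductions of up to 51% and 61% relative to local and remote computing.

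Sequential transmission and computing form a tandem queue. Particular queue management rules for such systems are analyzed in [9], [10]. The closest work on optimal generation is by Zhu and Gong [11]. For a channel followed by a first-come-first-served (FCFS) edge server, they identified the best policy that keeps one message in flight. They showed that it can be suboptimal, with an example of ratio $9/8$, and compared pipelined heuristics with a numerically computed offline bound. To our knowledge, no distribution-free limit has been published on the gain from either partitioning or pipelining in these systems.

Our question comes from a feature of the model in [5]. There, the next message is generated when the previous one reaches the edge server. Moving work to the local processor therefore also slows the source and relieves the edge queue. This pacing effect alone can make the advantage of partial computing arbitrarily large (Section V), although a timer could also provide the pacing. *How much is the partition itself worth, once every scheme is allowed to pace its source?*

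We answer this question for lossless, non-preemptive FCFS stages whose service times are independent, iid over messages, and of finite variance. The main contributions are as follows.

- We give an explicit lower bound on the average AoI of $n$ stages in tandem, valid for every causal generation policy. It implies that the squared optimal AoI is at least the sum of the squared optimal AoIs of the stages.
- We show that the best policy with one message in flight is within a factor $3n/(2n+1)$ of optimal, and that this factor is attained. For the system of [11], it equals $6/5$.
- We prove that a fixed linear partition gains a factor of at most $\sqrt2$ over binary offloading, and that no smaller constant is valid. The reduction in average AoI is thus below 29.3%.
- For state-dependent linear partitions that preserve the message order, we prove the bound $3/2$. A closed-form fixed partition is also within $3/2$ of every such policy.

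Several ingredients are borrowed. The threshold policy is that of [2], [3]. Lower bounds that give the source extra information appear in [11], [12]. Our recursion has the form of Lindley's [13], and squaring it is Kingman's device [14]. Variational formulas for norms were used in AoI analysis in [15].

Section II describes the model. Section III treats general tandems, and Section IV bounds the gain of partial computing. Section V gives a numerical example, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Average AoI

### A. Local, Remote and Partial Computing

Let $D$, $Y$ and $S$ be the times needed to compute a whole task locally, to transmit it, and to compute it at the MEC server. We assume $E[D]>0$ and $E[Y+S]>0$. When a fraction $\alpha\in[0,1]$ is offloaded, a message passes through three stages with service times

$$\big((1-\alpha)D,\ \alpha Y,\ \alpha S\big).\tag{1}$$

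This is the linear model used in [5], with general distributions. Local computing is $\alpha=0$ and remote computing is $\alpha=1$.

More generally, a *tandem* consists of $n$ single-server FCFS stages with infinite buffers. Messages are never dropped or preempted. Message $i$ needs time $X_{i,k}\ge0$ at stage $k$. These times are independent, and $X_{i,k}$ is distributed as a variable $X_k$ with $E[X_k^2]<\infty$. Write

$$m_k=E[X_k],\qquad Z=\sum_{k=1}^nX_k,\qquad M=E[Z]>0 .$$

If message $i$ is generated at time $g_i$, it leaves stage $k$ at

$$c_{i,k}=\max(c_{i,k-1},c_{i-1,k})+X_{i,k},\tag{2}$$

where $c_{i,0}=g_i$ and $c_{0,k}=0$. It is delivered at $c_i=c_{i,n}$. These assumptions, which also apply to $D$, $Y$ and $S$, hold throughout.

### B. Message Generation Policies

Let $\mathcal F_i$ be the $\sigma$-field generated by the service times of the first $i$ messages and an independent random seed. A policy is *admissible* if $0=g_0\le g_1\le\cdots$ are finite and each $g_i$ is $\mathcal F_{i-1}$-measurable.

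Every causal policy is admissible, even with instantaneous feedback from all stages. This includes the zero-wait policies of [5] and the policies of [11]. An admissible source may also know how long the messages in flight are going to take. Our lower bounds hold for all admissible policies, while our upper bounds use causal ones.

A *stop-and-wait* policy generates a message only after the previous one has been delivered. The stop-and-wait policy with threshold $b$ uses $g_{i+1}=g_i+\max(Z_i,b)$, where $Z_i$ is the total service time of message $i$.

### C. Average AoI

The AoI and its average are

$$\Delta(t)=t-\max\{g_i:c_i\le t\},\qquad \bar\Delta=\limsup_{\tau\to\infty}\frac1\tau E\int_0^\tau\Delta(t)\,dt .$$

Let $\Delta^*$ be the infimum of $\bar\Delta$ over causal policies. For the tandem (1), denote it by $\Delta_p^*(\alpha)$, and put $\Delta_l^*=\Delta_p^*(0)$ and $\Delta_r^*=\Delta_p^*(1)$.

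For a random variable $X\ge0$ with $\|X\|=\sqrt{E[X^2]}<\infty$, let

$$f_X(b)=E\big[((X-b)^+)^2\big].$$

This function is continuous and nonincreasing, so $f_X(b)=b^2$ has a unique solution $b\ge0$. Call it $\beta(X)$, and define

$$A(X)=E[X]+\beta(X).\tag{3}$$

The threshold-$b$ policy has average AoI $M+E[G^2]/(2E[G])$, where $G=\max(Z,b)$ [2], [3]. For $b=\beta(Z)$, expanding $G=b+(Z-b)^+$ gives $E[G^2]=2bE[G]$, so the average AoI is $A(Z)$. This is the optimal stop-and-wait policy [3], [11]. In particular, $A(X_k)$ is the optimal average AoI of stage $k$ used alone.

## III. Average AoI with General Service Times

### A. A Two-Sided Bound

A message that is slow at some stage obstructs its successors. We measure this obstruction by

$$R=\max_{1\le k\le n}\Big(\sum_{j\le k}X_j-\sum_{j<k}m_j\Big).\tag{4}$$

In an empty system, the first sum is the time that a message needs to clear stage $k$. The second is the mean time that a successor needs to reach that stage. Note that $X_1\le R\le Z$. Equivalently, $R=R^{(1)}$, where

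$$R^{(k)}=X_k+(R^{(k+1)}-m_k)^+,\qquad R^{(n+1)}=0.\tag{5}$$

Define $L=M+\beta(R)$.

**Theorem 1.** *In every tandem, every admissible policy satisfies*

$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt\ge L\quad\text{almost surely}.$$

*Consequently,*

$$M+\beta(R)\le\Delta^*\le M+\beta(Z).\tag{6}$$

*Proof:* See Appendix A.

For one stage, the bounds coincide and recover the result of [3]. For deterministic service times, $L=M+\frac12\max_km_k$. This value is attained by generating periodically with period $\max_km_k$.

### B. Combining Stages

**Theorem 2.** *Every tandem satisfies*

$$(\Delta^*)^2\ge L^2\ge\sum_{k=1}^nA(X_k)^2.\tag{7}$$

*For any prescribed positive values of $A(X_1),\dots,A(X_n)$, the infimum of $(\Delta^*)^2$ over service distributions equals the right-hand side.*

*Proof:* See Appendix B.

Suppose a task is divided among $n$ processors in sequence, with negligible transmission time. Processor $k$ has optimal AoI $A_k>0$ when it does the whole task, and its service time scales linearly with its fixed share $\alpha_k$. Since $\sum_k\alpha_k=1$, (7) and the Cauchy–Schwarz inequality give

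$$\frac1{(\Delta^*)^2}\le\sum_{k=1}^n\frac1{A_k^2}.$$

Thus $n$ processors in sequence improve on the best single one by a factor of at most $\sqrt n$, and this factor is sharp.

### C. Gain of Pipelining

**Theorem 3.** *In a tandem of $n$ stages, the average AoI of the optimal stop-and-wait policy satisfies*

$$A(Z)\le\frac{3n}{2n+1}\,L\le\frac{3n}{2n+1}\,\Delta^*.\tag{8}$$

*Equality holds when the stages have equal deterministic service times.*

*Proof:* See Appendix C.

Pipelining therefore gains at most $6/5$ in remote computing and at most $9/7$ in partial computing with a fixed partition. Random service times and feedback never raise the gain above that of a balanced deterministic pipeline.

## IV. Average AoI Gain of Partial Computing

### A. Fixed Partition

Theorem 2 settles our question when transmission is instantaneous. In general, remote computing is itself a two-stage tandem, and combining Theorems 2 and 3 gives a constant larger than $\sqrt2$. The main result shows that the third stage does not increase the constant.

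**Theorem 4.** *For every fixed $\alpha\in[0,1]$ in (1),*

$$\Delta_p^*(\alpha)\ge\frac{(1-\alpha)A(D)+\alpha A(Y+S)}{\sqrt2}.\tag{9}$$

*Consequently,*

$$\min(\Delta_l^*,\Delta_r^*)\le\min\{A(D),A(Y+S)\}\le\sqrt2\,\inf_{\alpha}\Delta_p^*(\alpha).\tag{10}$$

*The supremum of $\min(\Delta_l^*,\Delta_r^*)/\inf_\alpha\Delta_p^*(\alpha)$ over the distributions of $D$, $Y$ and $S$ is exactly $\sqrt2$.*

*Proof:* See Appendix D.

The middle term of (10) is achieved by choosing the better processing location once and using its stop-and-wait threshold.

The examples that approach $\sqrt2$ have rare, long computing times. A delay of length $\ell$ adds an area of about $\ell^2/2$ under the AoI curve. An even split exposes each message to twice as many delays, each half as long. This halves the added area per message, and the optimal AoI scales as the square root of that area.

### B. Adaptive Partition

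Now let message $i$ use its own $\mathcal F_{i-1}$-measurable fraction $\alpha_i$, where $\mathcal F_i$ is generated by the seed and the unscaled times $(D_j,Y_j,S_j)_{j\le i}$. The stages still obey (2), so messages do not overtake, even when $\alpha_i\in\{0,1\}$.

Put $W=Y+S$ and $Z(\alpha)=(1-\alpha)D+\alpha W$. Let $\alpha^\circ$ minimize $\|Z(\alpha)\|$ over $[0,1]$. It is the point of $[0,1]$ nearest to

$$\frac{E[D(D-W)]}{E[(D-W)^2]},$$

and it is arbitrary if the denominator is zero.

**Theorem 5.** *Every admissible generation policy with an adaptive, order-preserving partition satisfies*

$$\bar\Delta\ge\tfrac23\min\{A(D),A(Y+S)\}\tag{11}$$

*and*

$$\bar\Delta\ge\|Z(\alpha^\circ)\|\ge\tfrac23A\big(Z(\alpha^\circ)\big).\tag{12}$$

*Proof:* See Appendix E.

By (12), the fixed partition $\alpha^\circ$ with stop-and-wait generation is within $3/2$ of every adaptive policy. By (11) and Theorem 4, the largest gain of adaptive partitioning over binary offloading lies in $[\sqrt2,3/2]$. We have not determined its exact value.

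## V. Numerical Analysis

Let $D$, $Y$ and $S$ be exponential with means $d$, $1$ and $1$. For $d=2$ we have $\alpha^\circ=2/3$, and all three stages of (1) then have mean $2/3$.

For one, two and three exponential stages of unit mean, $e^bf_Z(b)$ equals

$$2,\qquad 6+2b,\qquad 12+6b+b^2,$$

respectively. By (5) and memorylessness, $e^bf_R(b)$ equals

$$2,\qquad 2+\frac{4+2b}{e},\qquad 2+\frac{4+2b}{e}+\frac{10+6b+b^2}{e^2}.$$

Solving $f(b)=b^2$ and rescaling gives Table I. The zero-wait column uses Theorems 1–3 of [5], with the partial computing formula taken in its equal-rate limit.

**Table I.** Average AoI for $d=2$, rounded to two decimals.

| Scheme | Zero-wait | Optimal stop-and-wait | Lower bound $L$ |
|---|---|---|---|
| Local | 4.00 | 3.80 | 3.80 |
| Remote | $\infty$ | 3.45 | 3.16 |
| Partial, $\alpha=2/3$ | 3.32 | 3.31 | 2.91 |

Under zero-wait, this partition reduces the AoI by 17% relative to the better binary scheme. When all schemes use stop-and-wait, the reduction is 4%.

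Now let $d$ grow and choose $\alpha=d/(d+1)$. All three stages have mean $\alpha$, so zero-wait partial computing has average AoI about $4.98\alpha$, which stays bounded. Zero-wait local computing gives $2d$, and zero-wait remote computing is unstable. The zero-wait gain is therefore unbounded. It comes from pacing, since remote computing with a threshold achieves $3.45$ for every $d$ without using the local processor.

## VI. Conclusions

We have bounded the value of partitioning and pipelining in lossless, non-preemptive FCFS systems with independent service times of finite variance. Once the source can pace itself, the largest gain of a fixed linear partition over binary offloading is $\sqrt2$. The largest gain of pipelining over $n$ stages is $3n/(2n+1)$. For adaptive, order-preserving partitions, the largest gain over binary offloading is between $\sqrt2$ and $3/2$.

Closing this interval remains open. The bounds do not cover parallel execution of subtasks [8], packet replacement [9], or preemption and out-of-order delivery, under which variable service times behave quite differently [16], [17].

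## Appendix A: Proof of Theorem 1

We first prove a lemma that is also used for adaptive partitions. Write $x_i=g_i-g_{i-1}$ and $T_i=c_i-g_i$. Let $H_i$ be one plus the sum of the squared unscaled service times of message $i$. The $H_i$ are iid and integrable, and $H_i$ is independent of $\mathcal F_{i-1}$.

**Lemma 1.** *Consider an admissible policy in a tandem or in the model of Section IV-B, and let $\theta\ge0$. Suppose there are $\mathcal F_{i-1}$-measurable $h_i$, $\mathcal F_i$-measurable $\zeta_i$ and $\eta_i$, and a constant $C$ such that, for all $i\ge1$,*

1. *$T_i\ge h_i+\zeta_i$ and $0\le h_i\le T_i+C$;*
2. *$(h_{i+1}+x_{i+1}-\theta)^2-(h_i-\theta)^2\ge\eta_i$;*
3. *$E[\zeta_i|\mathcal F_{i-1}]=0$, $E[\eta_i|\mathcal F_{i-1}]\ge0$, and $\zeta_i^2+|\eta_i|\le CH_i$.*

*Then $\liminf_{\tau\to\infty}\tau^{-1}\int_0^\tau\Delta(t)\,dt\ge\theta$ almost surely, and $\bar\Delta\ge\theta$.*

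*Proof:* We use two standard martingale limits.

First, every adapted sequence with $|\eta_i|\le CH_i$ satisfies

$$\frac1N\sum_{i\le N}\big(\eta_i-E[\eta_i|\mathcal F_{i-1}]\big)\to0\quad\text{almost surely}.\tag{13}$$

Indeed, $\eta_i'=\eta_i\mathbf 1\{H_i\le i\}$ has $\sum_iE[(\eta_i')^2]/i^2<\infty$, so it satisfies (13) by martingale convergence and Kronecker's lemma. By the Borel–Cantelli lemma, $\eta_i'=\eta_i$ eventually. Their conditional means differ by at most $CE[H_1\mathbf 1\{H_1>i\}]$, which tends to zero.

Second, let $\sigma_i=1+\sum_{j\le i}x_j^2$. Since $\sum_ix_i^2/\sigma_i^2\le1$, the martingale $\sum_ix_i\zeta_i/\sigma_i$ is bounded in $L^2$ and converges. Summation by parts gives, almost surely,

$$\sum_{i\le N}x_i\zeta_i=o(\sigma_N)+O(1).\tag{14}$$

Let $N$ be the number of messages delivered by time $\tau$. Their total service time is at most $n\tau$. The conditional mean service time of a message is bounded below by a positive constant. Applying (13) to the service times therefore shows that $N=O(\tau)$ almost surely.

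Put $Q=\int_0^\tau\Delta(t)\,dt$ and $a=\tau-g_N\ge T_N$. Integrating the AoI curve gives

$$Q=\sum_{i=1}^Nx_i\Big(T_i+\frac{x_i}2\Big)+\frac{a^2}2,\qquad \tau=\sum_{i=1}^Nx_i+a .$$

Note that $2x_i(h_i+x_i/2-\theta)=(h_i+x_i-\theta)^2-(h_i-\theta)^2$. For $N\ge1$, conditions 1 and 2 thus yield

$$Q-\theta\tau\ge\sum_{i=1}^Nx_i\zeta_i+\frac12\sum_{i=1}^{N-1}\eta_i+\Big[\frac{a^2}2-\theta a-\frac{(h_N-\theta)^2}2\Big].$$

Since $|h_N-\theta|\le a+C+\theta$, the bracket is at least $-C'(1+a)$ for a constant $C'$. Moreover, $a^2+\sum_{i\le N}x_i^2\le2Q$. By (13) and (14), for every $\epsilon>0$ there is an almost surely finite $K_\epsilon$ such that

$$Q-\theta\tau\ge-\epsilon Q-\epsilon\tau-K_\epsilon$$

for all large $\tau$. Letting $\tau\to\infty$ and then $\epsilon\to0$ proves the first claim. Fatou's lemma gives the second. ∎

To prove Theorem 1, let $b=\beta(R)$ and $\theta=M+b$. Let $R_i$ be the variable (4) for message $i$, and define

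$$w_1=0,\qquad w_i=\max_{1\le l<i}(g_l+R_l-g_i)^+,\qquad h_i=M+w_i .$$

If $w_i>0$, let $l$ be the first maximizing index, and let $k_i$ be the first stage attaining the maximum in $R_l$. If $w_i=0$, let $k_i=1$. Then $k_i$ is $\mathcal F_{i-1}$-measurable, so

$$\zeta_i=\sum_{j\ge k_i}(X_{i,j}-m_j)$$

has conditional mean zero.

When $w_i>0$, message $i$ cannot start stage $k_i$ before message $l$ has left it. Hence

$$c_i\ge g_l+\sum_{j\le k_i}X_{l,j}+\sum_{j\ge k_i}X_{i,j}=g_l+R_l+M+\zeta_i,$$

that is, $T_i\ge h_i+\zeta_i$. When $w_i=0$, the same inequality reads $T_i\ge Z_i$. Also $w_i\le T_i$, because $g_l+R_l\le c_l\le c_i$ for $l<i$. Thus condition 1 holds.

By definition, $w_{i+1}+x_{i+1}\ge\max(w_i,R_i)$. If $w_i\ge b$, the left side of condition 2 is therefore nonnegative. If $w_i<b$, it is at least $((R_i-b)^+)^2-b^2$. So condition 2 holds with

$$\eta_i=\mathbf 1\{w_i<b\}\big[((R_i-b)^+)^2-b^2\big].$$

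This has conditional mean zero because $f_R(b)=b^2$. The domination in condition 3 follows from $R_i\le Z_i$ and $|\zeta_i|\le Z_i+M$.

Lemma 1 now gives the lower bound. The upper bound in (6) is attained by the threshold policy of Section II-C. ∎

## Appendix B: Proof of Theorem 2

The following properties are used in all remaining proofs.

**Lemma 2.** *Let $X\ge0$ have mean $m$ and finite variance, and write $\beta=\beta(X)$.*

*(a) The functional $\beta(\cdot)$ is monotone and positively homogeneous. For a constant $c\ge0$, $\beta(X+c)\le\beta+c/2$. Moreover,*

$$\tfrac12\|X\|\le\beta\le\|X\|,\qquad 2m\beta\le\|X\|^2,\qquad A(X)\le\tfrac32\|X\| .$$

*(b) If $c\ge m$, then $2cb+f_X(b)$ is nondecreasing in $b\ge0$.*

*(c) If $m>0$, put $\xi=(X-\beta)^+/\beta$, $\delta=E[\xi]$ and $q=E[\min(X,\beta)]/\beta$. Then*

$$\|\xi\|=1,\quad E[X\xi]=\beta(1+\delta),\quad m=\beta(\delta+q),\quad \delta^2\le q\le1 .$$

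*Proof:* (a) Monotonicity and homogeneity follow from the definition. The triangle inequality gives $\|(X+c-\beta-c/2)^+\|\le\beta+c/2$ and $\|X\|\le\beta+\|(X-\beta)^+\|=2\beta$. Next, $\beta^2=f_X(\beta)$ is at most both $E[X^2]$ and $E[(X-\beta)^2]$, which gives the two upper bounds on $\beta$.

For the last inequality, scale so that $\|X\|=1$. If $m\le1/2$, then $A(X)\le m+1\le3/2$. If $1/2\le m\le1$, then $A(X)\le m+1/(2m)\le3/2$.

(b) The derivative is $2c-2E[(X-b)^+]\ge0$.

(c) The identities follow from $f_X(\beta)=\beta^2$. By the Cauchy–Schwarz inequality, $\delta^2\le P(X>\beta)\le q$. ∎

Let $M'=M-m_1$, $R'=R^{(2)}$ and $L'=M'+\beta(R')$ describe the tandem without its first stage. Put $b=\beta(R)$ and $a=m_1+b=L-M'$.

The function $x\mapsto((x-b)^+)^2$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. By (5),

$$b^2=f_R(b)\ge f_{X_1}(b)+f_{R'}(a).$$

Add $m_1^2+2m_1b$ to both sides. Since $R\ge X_1$, we have $b\ge\beta(X_1)$, and Lemma 2(b) gives $m_1^2+2m_1b+f_{X_1}(b)\ge A(X_1)^2$. Therefore

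$$a^2\ge A(X_1)^2+f_{R'}(a).\tag{15}$$

In particular, $a\ge\beta(R')$. Since $M'\ge E[R']$, a second use of Lemma 2(b) yields

$$L^2=(M'+a)^2\ge A(X_1)^2+M'^2+2M'a+f_{R'}(a)\ge A(X_1)^2+L'^2 .$$

Induction on $n$ and Theorem 1 prove (7).

For sharpness, let $B_1,\dots,B_n$ be independent Bernoulli variables with mean $\epsilon$. Then $\|B_k\|=\sqrt\epsilon$ and $A(B_k)=\epsilon+\sqrt\epsilon/(1+\sqrt\epsilon)$. Given positive numbers $A_k$, set

$$X_k=A_kB_k/A(B_k),\tag{16}$$

so that $A(X_k)=A_k$. As $\epsilon\to0$, we have $m_k\to0$ and $\|X_k\|\to A_k$. Hence

$$\Delta^*\le A(Z)\le M+\|Z\|\to\Big(\sum_kA_k^2\Big)^{1/2}.\qquad∎$$

## Appendix C: Proof of Theorem 3

We need an estimate for two stages, which is used again in Appendix D.

**Lemma 3.** *Let $Y,S\ge0$ be independent with means $y,s$, and suppose $\beta(Y+S)=1$. Let $\xi,\delta,q$ be given by Lemma 2(c) for $Y+S$, and put*

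$$z=y+s=\delta+q,\qquad R=Y+(S-y)^+,\qquad J=E[\min(S,y)\,\xi].$$

*Then, for every $a\ge0$,*

$$\sqrt{f_R(a)}\ge1+\delta-J-a\delta.\tag{17}$$

*Moreover, $J\le z^2/4+z\delta^2/8$. If $z\le5/3$, then $J\le z^2/4$.*

*Proof:* Since $\xi\ge0$ and $\|\xi\|=1$, we have $\sqrt{f_R(a)}\ge E[(R-a)\xi]$. Substituting $R=Y+S-\min(S,y)$ gives (17).

Next, $\xi\le Y+(S-1)^+$. By independence,

$$J\le E\big[\min(S,y)\big(y+(S-1)^+\big)\big].$$

For every $x\ge0$,

$$\min(x,y)\big(y+(x-1)^+\big)\le x\big(y+(y-1)^+\big).$$

This is clear for $x\le y$. For $x>y$, the left side is at most $y(x+(y-1)^+)$, which is at most the right side. Thus $J\le s(y+(y-1)^+)$.

If $y\le1$, then $J\le ys\le z^2/4$. If $y>1$, then

$$J\le2s\Big(y-\frac12\Big)\le\frac12\Big(z-\frac12\Big)^2=\frac{z^2}4+\Big[\frac{(z-1)^2}4-\frac18\Big].$$

In this case $0<z-1\le\delta\le1$. The bracket is therefore at most $\delta^2/8\le z\delta^2/8$, and it is negative when $z\le5/3$. ∎

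We also need a variance bound. Put

$$V=\operatorname{Var}(Z),\qquad I_k=\min(R^{(k+1)},m_k),\qquad a_k=m_k-E[I_k]\in[0,m_k].$$

Taking means in (5) gives $E[R^{(k)}]=\sum_{j\ge k}a_j$. Hence $r=E[R]$ satisfies $r=\sum_ka_k$ and $r\ge E[R^{(k)}]\ge m_k$ for every $k$. Squaring (5) and using independence gives

$$\|R^{(k)}\|^2=\|X_k\|^2+\|R^{(k+1)}\|^2-E[I_k^2].$$

Since $E[I_k^2]\le m_kE[I_k]$, summing over $k$ yields

$$\|R\|^2\ge V+\sum_km_ka_k.\tag{18}$$

We now prove the first inequality in (8). For $n=1$ it is an identity.

**Two stages.** Scale so that $\beta(Z)=1$, and use the notation of Lemma 3. Then $A(Z)=1+z$ and $z\le1+\delta\le2$.

If $z\le5/3$, then (17) with $a=\beta(R)$ gives $\beta(R)\ge1-J/(1+\delta)\ge1-z/4$. Therefore $L\ge1+3z/4\ge\frac56(1+z)$.

Suppose $5/3\le z\le2$. From $1\le E[(Z-1)^2]$ we get $V\ge2z-z^2$. Also $\sum_km_ka_k\ge y(y-s)^++s^2\ge z^2/4$. By (18),

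$$\|R\|^2\ge2z-\frac{3z^2}4=\frac{(5-z)^2}9+\frac{(2-z)(31z-50)}{36}\ge\frac{(5-z)^2}9 .$$

Thus $L\ge z+\|R\|/2\ge\frac56(1+z)$.

**Three or more stages.** Scale so that $\beta(R)=1/2$. Then $L=M+1/2$ and $m_k\le r\le\|R\|\le1$. By (18),

$$V\le1-m_{\max}m_{\min}\le(1-m_{\max})+(1-m_{\min})\le n-M.\tag{19}$$

We also have

$$V\le(n-1)/3.\tag{20}$$

For $n\ge4$, this follows from $V\le1$. For $n=3$, use the inequality $x^2\le\frac23x+\frac43((x-\frac12)^+)^2$, valid for $x\ge0$. It gives $\|R\|^2\le(1+2r)/3$. Since $\sum_km_ka_k\ge\sum_ka_k^2\ge r^2/3$, (18) gives $V\le(1+2r-r^2)/3\le2/3$.

First suppose $M\le(n-1)/3$. Since $Z\le R+M$, Lemma 2(a) yields

$$A(Z)\le\frac{3M+1}2\le\frac{3n}{2n+1}\Big(M+\frac12\Big).$$

Now suppose $M\ge(n-1)/3$. Lemma 2(a) gives $A(Z)\le3M/2+V/(2M)$, so it suffices to show

$$V\le\frac{3M(n-M)}{2n+1}.\tag{21}$$

For $M\ge(2n+1)/3$, this follows from (19). On the interval $(n-1)/3\le M\le(2n+1)/3$, the right side of (21) is concave and equals $(n-1)/3$ at both endpoints. So (21) follows there from (20).

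The second inequality in (8) is Theorem 1. Finally, for unit deterministic service times, $A(Z)=3n/2$ and $\Delta^*=L=n+1/2$. ∎

## Appendix D: Proof of Theorem 4

For $\alpha=0$, (9) follows from $\Delta_l^*=A(D)$. For $\alpha>0$, absorb the factors $1-\alpha$ and $\alpha$ into $D$, $Y$ and $S$, and scale time so that $\beta(Y+S)=1$. Use the notation $z,\delta,q,J$ of Lemma 3, and put $u=A(D)$. By Theorem 1, it suffices to show that the three-stage tandem satisfies

$$\sqrt2\,L\ge u+1+z.\tag{22}$$

Let $a=L-z$ and $R'=Y+(S-y)^+$. By (15), the Cauchy–Schwarz inequality and (17), every $\lambda>0$ satisfies

$$\sqrt{1+\lambda^2}\;a\ge\lambda u+\sqrt{f_{R'}(a)}\ge\lambda u+1+\delta-J-a\delta .$$

Choose $\lambda=\sqrt2\,\delta+\sqrt{1+\delta^2}$. Squaring verifies that $\sqrt{1+\lambda^2}=\sqrt2\,\lambda-\delta$. Therefore

$$\sqrt2\,a\ge u+\frac{1+\delta-J}\lambda .$$

With $\gamma=\sqrt2-1$, inequality (22) follows once we prove

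$$J\le1+\delta-\lambda(1-\gamma z).\tag{23}$$

Since $z\le2$, we have $1-\gamma z>0$. Using $\lambda\le1+\sqrt2\,\delta+\delta^2/2$ and $z=\delta+q$, the right side of (23) is at least

$$\gamma q+(2-\sqrt2)\delta z-\frac{\delta^2}2+\frac{\gamma z\delta^2}2 .$$

This expression equals

$$\frac{z^2}4+\frac{\gamma z\delta^2}2+\Big(\sqrt2-\frac54\Big)(q-\delta^2)+\frac{q(1-q)}4+\Big(\frac32-\sqrt2\Big)\delta q .$$

The last three terms are nonnegative by Lemma 2(c). Since $\gamma/2>1/8$, Lemma 3 shows that the first two terms sum to at least $J$. This proves (23), and hence (9). Inequality (10) follows because $\Delta_l^*=A(D)$ and $\Delta_r^*\le A(Y+S)$.

For sharpness, return to the unscaled model. Let $Y=0$, and let $D$ and $S$ be given by (16) with $A_1=A_2=1$. Then $\Delta_l^*=\Delta_r^*=1$, whereas

$$\Delta_p^*(1/2)\le\frac{E[D+S]+\|D+S\|}2\to\frac1{\sqrt2}\quad\text{as }\epsilon\to0.\qquad∎$$

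## Appendix E: Proof of Theorem 5

Say that $X\ge0$ *supports* a number $\theta\ge0$ if

$$\sqrt{f_X(\theta)}\ge\theta-E[X].$$

Then $X$ also supports every smaller nonnegative number. Jensen's inequality always gives $\sqrt{f_X(\theta)}\ge E[X]-\theta$, so support implies $f_X(\theta)\ge(\theta-E[X])^2$.

**Step 1: If every $Z(\alpha)$ supports $\theta$, then $\bar\Delta\ge\theta$.** Let $Z_i$ be the total service time of message $i$. Put $M_i=E[Z_i|\mathcal F_{i-1}]$ and $e_i=c_{i-1}-g_i$. By (2), $T_i\ge\max(e_i,Z_i)$. Condition 1 of Lemma 1 therefore holds with

$$h_i=\max(e_i,M_i),\qquad \zeta_i=(Z_i-M_i)\mathbf 1\{e_i<M_i\}.$$

Furthermore, $h_{i+1}+x_{i+1}\ge T_i\ge\max(e_i,Z_i)$. If $e_i\ge\max(\theta,M_i)$, the left side of condition 2 is nonnegative. Otherwise, either $h_i=M_i$ or $M_i\le h_i<\theta$, and in both cases $|h_i-\theta|\le|M_i-\theta|$. So condition 2 holds with

$$\eta_i=\mathbf 1\{e_i<\max(\theta,M_i)\}\big[((Z_i-\theta)^+)^2-(M_i-\theta)^2\big].$$

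Given $\mathcal F_{i-1}$, the variable $Z_i$ is distributed as $Z(\alpha_i)$, so $E[\eta_i|\mathcal F_{i-1}]\ge0$. The domination in condition 3 holds uniformly in $\alpha_i$, and Lemma 1 applies.

**Step 2: Every nonzero $X$ supports $\|X\|$.** For $\theta=\|X\|$, the Cauchy–Schwarz inequality gives

$$\sqrt{f_X(\theta)}\ge E[(X-\theta)X]/\theta=\theta-E[X].$$

Hence every $Z(\alpha)$ supports $\|Z(\alpha^\circ)\|$. Step 1 and Lemma 2(a) prove (12).

**Step 3: If $P_1,P_2\ge0$ are independent, then $P=P_1+P_2$ supports $\theta=\frac23(A(P_1)+A(P_2))$.** If one of them is zero, this follows from Step 2 and Lemma 2(a). Otherwise, let $m_j,\beta_j,\xi_j,\delta_j$ be the quantities of Lemma 2 for $P_j$. Put

$$\kappa=\theta-E[P]=\frac13\sum_{j=1}^2(2\beta_j-m_j)\ge0,$$

and define

$$v_j=\frac1{1+\delta_j}\in\Big[\frac12,1\Big],\qquad p_j=v_j(1+v_j),\qquad s_j=p_j\delta_j=1-v_j^2 .$$

Consider the nonnegative variable $\xi=p_1\xi_1+p_2\xi_2$. It has $E[\xi]=s_1+s_2$ and $\|\xi\|^2=p_1^2+p_2^2+2s_1s_2$. Thus

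$$(3-s_1-s_2)^2-\|\xi\|^2=9-\sum_{j=1}^2\big(5-3v_j^2+2v_j^3\big)\ge0,$$

because $5-3v^2+2v^3$ decreases on $[1/2,1]$ from the value $9/2$. Hence $\|\xi\|\le3-E[\xi]$.

Lemma 2(c) gives $m_j\ge\beta_j\delta_j(1+\delta_j)$, that is, $v_j^2m_j\ge(1-v_j)\beta_j$. It follows that

$$p_jE[(P_j-m_j)\xi_j]=(1+v_j)\beta_j-m_j+v_j^2m_j\ge2\beta_j-m_j .$$

The cross terms $E[(P_j-m_j)\xi_k]$ with $j\ne k$ vanish by independence. Therefore

$$\sqrt{f_P(\theta)}\,\|\xi\|\ge E[(P-\theta)\xi]\ge3\kappa-\kappa E[\xi]\ge\kappa\|\xi\|,$$

which proves Step 3.

Finally, take $P_1=(1-\alpha)D$ and $P_2=\alpha W$. By homogeneity of $A$, every $Z(\alpha)$ supports $\frac23\min\{A(D),A(W)\}$. Step 1 gives (11). ∎
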